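# Compatibility of multivariate logistic parameters in chain graph models with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which multivariate logistic parameters of a regression chain graph model correspond to a probability distribution. A bound on the interactions at each node is shown to guarantee existence, whatever the univariate regressions, the number of responses and the numbers of levels. We then prove that, once interactions of order above two are removed, the log odds ratios of binary responses can be chosen freely up to a size of order $1/\Delta$ and no further. This holds in every chain graph whose dashed edges have maximum degree $\Delta\ge2$.

## 1. Introduction

A multivariate regression chain graph arranges the variables in blocks and treats each block as a joint response to the earlier ones; see [3, 4]. For categorical variables, Marchetti and Lupparelli [11] showed that the independencies of such a graph amount to zero constraints in a sequence of multivariate logistic regressions [7]. A block is then described by one set of logistic contrasts for each of its marginal tables.

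Most of these contrasts are of high order and hard to interpret. For this reason [11], Section 4.1, proposes to begin model selection from the submodel without terms of log-linear order above two. In this *second-order model* each response follows an additive logistic regression, each dashed edge carries constant log odds ratios, and all other contrasts vanish. Similar reductions are used in [5] and [10].

However, not every vector of contrasts comes from a distribution. Fixing the higher-order contrasts at zero also removes the freedom that would otherwise serve to fit the two-way tables together. We ask which values of the remaining parameters can be used. In particular, is there a range of odds ratios that is valid for all regression coefficients and does not shrink to independence as responses are added?

The available results do not answer this. Bergsma and Rudas [2] characterized the variation independent marginal log-linear parametrizations, and their criterion excludes the multivariate logistic one as soon as there are three responses; see [10], and [5] for acyclic directed mixed graphs. The range of the link is open [2], so each independence distribution has a neighbourhood of valid parameters. This gives no control of the neighbourhood when the margins become extreme or the dimension grows. Qaqish and Ivanova [15] gave an algorithm that tests one numerical vector of contrasts.

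The closest existence results that are uniform in the dimension concern point processes [1, 9]. For binary variables they construct distributions whose log-mean linear interactions [17] vanish above a given low order, under an upper bound on the success probabilities. There the cell probabilities are explicit by inclusion–exclusion, whereas the multivariate logistic link has no closed-form inverse in general.

In this paper we invert the link by a convergent cluster expansion. Theorem 1 gives a sufficient condition for existence that covers interactions of all orders and involves neither the univariate logits nor the size of the table. For the second-order model it suffices that the absolute log odds ratios at each node sum to at most $1/50$. Theorems 2 and 3 show that the resulting dependence on the degree is of the right order in every graph. This includes stars, where the full chain graph model allows log odds ratios of the much larger order $\Delta^{-1/2}$. By Theorem 4, no truncation at a fixed order retains that larger range.

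## 2. Multivariate logistic models for chain graphs

### 2.1. Notation

Let $T$ be a finite set of responses, where $X_v$ has levels $\mathcal I_v=\{1,\dots,r_v\}$, and put $\mathcal I_A=\prod_{v\in A}\mathcal I_v$. For a function $f$ on $\mathcal I_A$ and cells $x,y\in\mathcal I_A$, write
$$
\nabla^A_{x,y}f=\sum_{a\subseteq A}(-1)^{|A\setminus a|}f(x_a,y_{A\setminus a}).
$$
This contrast annihilates every function that does not involve one of the coordinates in $A$.

The multivariate logistic parameters of a strictly positive distribution $p$, with margins $p_A$, are
$$
\eta^{(A)}(x)=\nabla^A_{x,\mathbf 1}\log p_A,\qquad \varnothing\ne A\subseteq T .
$$
They vanish when a coordinate of $x$ is at the reference level. We call any family $\eta=(\eta^{(A)})$ of real functions with this property a *parameter vector*. Then $p$ has parameter vector $\eta$ if and only if
$$
\nabla^A_{x,y}\log p_A=\nabla^A_{x,y}\eta^{(A)}\qquad\text{for all }A,x,y. \tag{1}
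$$

**Definition 1.** A parameter vector is *compatible* if (1) holds for some strictly positive distribution $p$. The *size* of its interaction on $A$ is
$$
\omega_A=\max_{x,y\in\mathcal I_A}\bigl|\nabla^A_{x,y}\eta^{(A)}\bigr| .
$$

For a pair, $\omega_A$ is the largest absolute log odds ratio in a $2\times2$ subtable. For binary variables it is the absolute value of the single contrast on $A$.

We use two standard facts [2, 7]. The distribution in Definition 1 is unique, and its margin on $B$ has parameter vector $(\eta^{(A)}:A\subseteq B)$.

### 2.2. The second-order model

Let $G$ be a chain graph, with dashed edges inside the chain components $T$ and arrows between them. Fix a consistent ordering of the components. Let $\operatorname{pre}(T)$ be the set of nodes in the past of $T$, and $\operatorname{pa}_G(A)$ the set of parents of $A$. A set $A\subseteq T$ is *connected* if it induces a connected subgraph.

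The model $\mathbf P_{\rm MR}(G)$ consists of the strictly positive distributions with the multivariate regression Markov property. By [11], Theorem 2, in the form stated immediately after it, these are the distributions whose conditional laws $p_{T|\operatorname{pre}(T)}$ have parameters
$$
\eta^{(A)}(\mathbf i_{\operatorname{pre}(T)})=
\begin{cases}
\sum_{b\subseteq\operatorname{pa}_G(A)}\beta^{(A)}_b(\mathbf i_b), & A\text{ connected},\\
0, & A\text{ disconnected}.
\end{cases} \tag{2}
$$
The joint law is the product of these conditional laws. Hence the coefficients $\beta$ define a distribution exactly when (2) is compatible for every $T$ and every covariate class $\mathbf i_{\operatorname{pre}(T)}$. In that case we call $\beta$ *admissible*.

**Definition 2.** The *second-order model* of $G$ is the submodel of (2) with $\beta^{(A)}_b=0$ whenever $|A|+|b|>2$.

**Example 1.** Consider a dashed star with centre $0$ and leaves $1,\dots,n$. Take binary variables with zero logits and log odds ratio $\theta_j$ on the edge $0j$, and code them as $Y_v=\pm1$. The leaves are mutually independent and $E(Y_0Y_j)=\tanh(\theta_j/4)$. So Bessel's inequality gives
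$$
\sum_{j=1}^n\tanh^2(\theta_j/4)\le1. \tag{3}
$$

In the full model this bound has the right order. For odd $n$ and $|\kappa|<1$, let $E(Y_0\mid Y_1,\dots,Y_n)=\kappa\operatorname{sign}(\sum_jY_j)$. Then
$$
E(Y_0Y_j)=\kappa\,2^{1-n}\binom{n-1}{(n-1)/2},
$$
and the factor multiplying $\kappa$ is at least $(2/(\pi n))^{1/2}$. Thus every common value $|\theta|\le3/\sqrt n$ occurs in $\mathbf P_{\rm MR}(G)$. Section 4 shows that the second-order model behaves differently.

## 3. A sufficient condition for compatibility

### 3.1. Weak interactions

For a strictly positive $p$ and a non-empty $S\subseteq T$, put $\varphi_S=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\log p_B$, with $p_\varnothing=1$. Then $\log p=\sum_S\varphi_S$. The main result is the following; all the theorems are proved in the Appendix.

**Theorem 1.** *Let $\eta$ be a parameter vector such that*
$$
\sum_{A\ni v,\ |A|\ge2}5^{|A|}\,\omega_A\le\frac12\qquad\text{for all }v\in T. \tag{4}
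$$
*Then $\eta$ is compatible, and its distribution satisfies*
$$
\sum_{S\ni v,\ |S|\ge2}2^{|S|}\max|\varphi_S|\le\frac12\qquad\text{for all }v\in T. \tag{5}
$$

The univariate logits do not enter (4). Applying the theorem in each covariate class gives the next statement.

**Corollary 1.** *If the contrasts (2) satisfy (4) in every component and covariate class, then $\beta$ is admissible for all values of the univariate regression coefficients $\beta^{(v)}_b$. In the second-order model it suffices that*
$$
\sum_{u}\omega_{uv}\le\frac1{50}\qquad\text{for every node }v, \tag{6}
$$
*where $u$ runs over the nodes joined to $v$ by a dashed edge.*

Within this region the univariate regressions are therefore unrestricted and variation independent of the association parameters.

**Remark 1.** Suppose that $T$ is countable and that (4) holds with the sum taken over finite sets. By uniqueness, the distributions of the finite subvectors are consistent, so they define a unique process. For instance, on the integers there is a binary process with arbitrary logits, arbitrary log odds ratios in $[-1/100,1/100]$ between consecutive sites, and all other contrasts zero.

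### 3.2. Evaluation of the likelihood

The bound (5) allows a cell probability to be approximated without constructing the whole table.

**Corollary 2.** *Under (4), with $d=|T|$, for every $k\ge1$ and every cell $x$,*
$$
\Bigl|\log p(x)-\sum_{1\le|S|\le k}\varphi_S(x_S)\Bigr|\le d\,2^{-k-2}.
$$

Indeed, summing (5) over $v$ bounds $2^{k+1}\sum_{|S|>k}\max|\varphi_S|$ by $d/2$.

In a chain graph model a disconnected set $S$ splits into two independent parts, so that $\varphi_S=0$. If the dashed edges have maximum degree $\Delta$, there are at most $d\Delta^{2j-2}$ connected sets of size $j$, because each is covered by a walk around a spanning tree. Now take $k=\lceil\log_2(d/\varepsilon)\rceil$, and let $\Delta$ and the numbers of levels be bounded. The log-likelihood of an observation is then determined within $\varepsilon$ by inverting the link on marginal tables whose number and sizes are polynomial in $d/\varepsilon$.

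## 4. Restrictions induced by vanishing interactions

### 4.1. Second-order models

In this section all variables are binary, and $\theta_{uv}$ is the log odds ratio of $u$ and $v$. Let $\rho(G)$ be the supremum of the numbers $\rho$ such that every second-order coefficient vector with all $|\theta_{uv}|\le\rho$ is admissible. If $\Delta\le1$, each component has at most two nodes and $\rho(G)=\infty$. Otherwise the degree determines $\rho(G)$ up to a constant factor.

**Theorem 2.** *There is an absolute constant $C$ such that, for every chain graph whose dashed edges have maximum degree $\Delta\ge2$,*
$$
\frac1{50\Delta}\le\rho(G)\le\frac C\Delta .
$$
*More precisely, for some $\theta\in(0,C/\Delta]$ it is not admissible to put the log odds ratio $\theta$ on the $\Delta$ dashed edges at a node of maximum degree and to set all other coefficients to zero.*

**Example 2.** For a complete component with $\Delta+1$ nodes, zero logits and a common $\theta<0$, the variance of $\sum_vY_v$ is positive only if $\Delta\tanh(|\theta|/4)<1$. Here the order $1/\Delta$ is already imposed by the two-way tables. This also shows that $1/50$ in (6) cannot be replaced by a number above $4$.

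For a star with a large odd number $n$ of leaves, the cause is different. By Example 1, the two-way tables of the inadmissible vector in Theorem 2 do belong to a distribution in $\mathbf P_{\rm MR}(G)$. By Theorem 1, its restriction to the centre and any set of at most $n/(50C)$ leaves is compatible. Thus the failure is due to the vanishing interactions, and it appears only in margins containing a positive fraction of the responses.

Theorem 2 concerns a whole cube of log odds ratios. The next result applies to each fixed choice of them and is a partial converse of Corollary 1.

**Theorem 3.** *Let $\eta^{(A)}=0$ for $|A|\ge3$, and suppose that the log odds ratios $\theta_{uv}$ are compatible with every choice of the univariate logits. Let $v\in T$, and let $U\subseteq T\setminus\{v\}$ satisfy $\theta_{uu'}=0$ for all distinct $u,u'\in U$. Then, for an absolute constant $C'$,*
$$
\#\{u\in U:|\theta_{uv}|\ge\rho\}\le C'/\rho\qquad\text{for all }0<\rho\le1 .
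$$

In a component without triangles, $U$ may be the set of all neighbours of $v$. Unrestricted regressions then require
$$
\sum_u\min(1,|\theta_{uv}|)\le C'(1+\log\Delta).
$$
The logarithm can be dropped, with a change of constant, when the non-zero $|\theta_{uv}|$ are within a fixed factor of each other.

### 4.2. Models of higher order

One might hope to recover the range of Example 1 by restoring the interactions of a few more orders. For the star with $n$ leaves, consider the distributions in $\mathbf P_{\rm MR}(G)$ that have zero logits, a common log odds ratio $\theta$ on the edges, and $\eta^{(A)}=0$ for $|A|>k$. The contrasts of connected sets of sizes $3,\dots,k$ are free. Let $\rho_k(n)$ be the supremum of $|\theta|$ over these distributions.

**Theorem 4.** *For every fixed $k\ge2$, $\sqrt n\,\rho_k(n)\to0$ as $n\to\infty$.*

The proof is in the spirit of Marcinkiewicz's theorem on distributions with finitely many non-zero cumulants [12].

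**Remark 2.** The constants have not been optimized. Condition (6) is conservative, and the proofs give very large values of $C$ and $C'$. We do not determine the rate of $\rho_k(n)$.

## Appendix: Proofs

We construct $\log p$ as a series in the interactions. As is usual for cluster expansions, the terms are bounded by counting spanning trees [14], and the trees are summed under a condition of Kotecký–Preiss type [6, 8]. Here the terms are defined only recursively, and Lemmas 1 and 2 replace the usual tree-graph inequality.

For later use we allow complex values. Each node has weights $p_v:\mathcal I_v\to\mathbb C$ with
$$
\sum_xp_v(x)=1,\qquad \sum_x|p_v(x)|\le s,
$$
where $s\ge1$, and the functions $\eta^{(A)}$, $|A|\ge2$, may be complex. Let $E_v$ denote averaging over the coordinate $x_v$ with weights $p_v$, and put $\Gamma_S=\prod_{v\in S}(I-E_v)$. Then $E_v\Gamma_S=0$ for $v\in S$, and $\nabla^S_{x,y}\Gamma_Sf=\nabla^S_{x,y}f$.

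A *family* $H=(A_j)_{j\in J}$ is a finite list of subsets of $T$, each of size at least two, with repetitions allowed. Its support is $S(H)=\bigcup_jA_j$. Subfamilies and partitions of $H$ refer to the index set $J$. Form a multigraph on $J$ by joining distinct $j,j'$ with one edge labelled $u$ for each $u\in A_j\cap A_{j'}$. A non-empty family is a *cluster* if this multigraph is connected, and $\tau(H)$ denotes its number of spanning trees.

Let $\mathcal P(H)$ be the set of partitions of $H$ into clusters. Let $\mathcal P_v(H)$ consist of those in which every part has $v$ in its support. For each cluster define a function $g_H$ on $\mathcal I_{S(H)}$ recursively, by $g_{(A)}=\Gamma_A\eta^{(A)}$ and, for $|J|\ge2$,
$$
g_H=\Gamma_{S(H)}R_H-R_H,\qquad R_H=\sum_{P\in\mathcal P(H),\,|P|\ge2}\ \prod_{K\in P}g_K . \tag{7}
$$
These functions do not depend on the labelling of the members, and
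$$
\nabla^A_{x,y}g_{(A)}=\nabla^A_{x,y}\eta^{(A)},\qquad \nabla^{S(H)}_{x,y}g_H=0\quad\text{if }|J|\ge2. \tag{8}
$$
For any family put
$$
Q_H=\sum_{P\in\mathcal P(H)}\prod_{K\in P}g_K,\qquad Q^v_H=\sum_{P\in\mathcal P_v(H)}\prod_{K\in P}g_K,
$$
with $Q_\varnothing=1$.

**Lemma 1.** *For every non-empty family $H$ and every node $v$, $E_vQ^v_H=0$.*

**Proof.** If $v\notin S(H)$ the sum is empty, so let $v\in S(H)$. For a cluster, $Q_H$ is in the range of $\Gamma_{S(H)}$ by definition, and hence $E_vQ_H=0$. For a general family, $Q_H$ is the product of the corresponding functions of its connected components. These have disjoint supports, so again $E_vQ_H=0$.

In each partition, collect the parts whose support contains $v$. This gives
$$
Q_H=\sum_{H'}Q^v_{H'}\,Q_{H\setminus H'},
$$
where $H'$ runs over the subfamilies that include all members containing $v$. The factor $Q_{H\setminus H'}$ does not involve $x_v$. Apply $E_v$. By induction on $|J|$ the terms with $H'\neq H$ vanish, which leaves $E_vQ_H^v=0$. $\square$

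**Lemma 2.** *For a cluster $H$, a node $v\in S(H)$ and $m\ge2$,*
$$
\sum_{P\in\mathcal P_v(H),\,|P|=m}\ \prod_{K\in P}\tau(K)\le\frac{\tau(H)}{(m-1)!}.
$$

**Proof.** Let $\nu$ members of $H$ contain $v$; we may assume $m\le\nu$. Take a partition whose parts have $\nu_1,\dots,\nu_m\ge1$ such members, and choose a spanning tree in each part. By the weighted form of Cayley's formula [13], these trees can be joined into a spanning tree of $H$ by $m-1$ edges labelled $v$ in exactly $\nu^{m-2}\prod_i\nu_i$ ways. This number is at least $\nu^{m-2}(\nu-m+1)$.

The resulting tree and the set of added edges determine the partition and the trees of its parts. Moreover, a spanning tree of $H$ has at most $\nu-1$ edges labelled $v$. Hence $\nu^{m-2}(\nu-m+1)$ times the sum in the statement is at most
$$
\binom{\nu-1}{m-1}\tau(H)\le\frac{\nu^{m-2}(\nu-m+1)}{(m-1)!}\,\tau(H).\qquad\square
$$

Write $\sum_H^*$ for $\sum_{N\ge1}\frac1{N!}\sum_{H}$, where the inner sum is over the clusters $H=(A_1,\dots,A_N)$. For $B\subseteq T$ define
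$$
F_B={\sum_{H:\,S(H)\subseteq B}}^{\!\!\!*}\ g_H .
$$
In particular, $F_B=0$ when $|B|\le1$.

**Lemma 3.** *Suppose that $\sum_{A\ni v,\,|A|\ge2}(5s)^{|A|}\omega_A\le1/2$ for all $v$. Put $w_A=(3s)^{|A|}\omega_A$ and $w(H)=\prod_jw_{A_j}$. Then*
$$
\max|g_H|\le2^{-|S(H)|}\tau(H)w(H),\qquad {\sum_{H:\,v\in S(H)}}^{\!\!\!*}\ \tau(H)w(H)\le\frac12 . \tag{9}
$$
*Thus the series $F_B$ converge absolutely. They satisfy*
$$
E_v\,e^{F_B}=e^{F_{B\setminus\{v\}}}\quad(v\in B),\qquad \nabla^B_{x,y}F_B=\nabla^B_{x,y}\eta^{(B)}\quad(|B|\ge2). \tag{10}
$$

**Proof.** *Step 1: a norm.* For functions of $x_u$, let $\mathcal L_u$ be the set consisting of the functional $E_u$ and the functionals $D_{xy}f=\frac s2\{f(x)-f(y)\}$, $x,y\in\mathcal I_u$. For $f$ on $\mathcal I_S$, let $\|f\|$ be the maximum of $|\ell f|$ over all $\ell=\bigotimes_{u\in S}\ell_u$ with $\ell_u\in\mathcal L_u$.

For functions of one coordinate we have the identities
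$$
\begin{aligned}
f(x)&=E_uf+\frac2s\sum_yp_u(y)\,D_{xy}f,\\
E_u(fg)&=E_uf\,E_ug+\frac2{s^2}\sum_{x,y}p_u(x)p_u(y)\,D_{xy}f\,D_{xy}g,\\
D_{xy}(fg)&=g(x)\,D_{xy}f+f(y)\,D_{xy}g .
\end{aligned}
$$
Call the sum of the absolute coefficients in such an expansion its *mass*. The first two have mass at most $3$. The third has mass at most $6$ once the first is substituted in it. Using the first identity in every coordinate gives
$$
\max|f|\le3^{|S|}\|f\|. \tag{11}
$$

By iteration, $\ell_u(f_1\cdots f_m)$ is a combination of products $\prod_i\ell_{u,i}f_i$, with $\ell_{u,i}\in\mathcal L_u$, of mass at most $6^{m-1}$. The mass is at most $\frac12 6^{m-1}$ if $\ell_u=E_u$ and $m\ge2$.

These expansions can be applied in all coordinates at once. This is clear when each factor is a product of functions of one coordinate, and it follows in general by multilinearity. Therefore, if $P\in\mathcal P_v(H)$, $|P|\ge2$ and $\ell_v=E_v$,
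$$
\Bigl|\ell\prod_{K\in P}g_K\Bigr|\le\frac12\,6^{\sum_K|S(K)|-|S(H)|}\prod_{K\in P}\|g_K\| . \tag{12}
$$

*Step 2: the bound on each term.* We prove by induction on $|J|$ that
$$
\|g_H\|\le6^{-|S(H)|}\tau(H)w(H). \tag{13}
$$
For $H=(A)$, any $\ell$ with a factor $E_v$ annihilates $g_H$. By (8), the other functionals give at most $(s/2)^{|A|}\omega_A=6^{-|A|}w_A$.

Let $|J|\ge2$. If all factors of $\ell$ are differences, then $\ell g_H=0$ by (8). Otherwise fix one node $v$ with $\ell_v=E_v$. By Lemma 1,
$$
\ell g_H=-\sum_{P\in\mathcal P_v(H),\,|P|\ge2}\ell\prod_{K\in P}g_K .
$$
Now (12), the induction hypothesis and Lemma 2 give
$$
|\ell g_H|\le\frac12\,6^{-|S(H)|}\tau(H)w(H)\sum_{m\ge2}\frac1{(m-1)!}.
$$
Since $(e-1)/2<1$, this proves (13). With (11) we obtain the first bound in (9).

*Step 3: summation.* Let $t_h(A)$ be the sum over $N\ge0$ and $A_1,\dots,A_N$ of $\frac1{N!}\prod_jw_{A_j}$ times the number of spanning trees of $(A,A_1,\dots,A_N)$ having height at most $h$ when rooted at the first member. Then $t_0=1$, and removing the root gives
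$$
t_{h+1}(A)=\exp\Bigl\{\sum_B|A\cap B|\,w_B\,t_h(B)\Bigr\}.
$$
Because $3\sqrt e<5$, the hypothesis implies $\sum_{B\ni u}w_Be^{|B|/2}\le1/2$ for every $u$. By induction, $t_h(A)\le e^{|A|/2}$ for all $h$. Rooting each cluster at a member that contains $v$, we bound the sum in (9) by $\sum_{A\ni v}w_Ae^{|A|/2}\le1/2$.

*Step 4: the identities.* The difference $F_B-F_{B\setminus\{v\}}$ is the sum over the clusters with $v\in S(H)\subseteq B$. By absolute convergence and the exponential formula,
$$
\exp(F_B-F_{B\setminus\{v\}})=1+\sum_{N\ge1}\frac1{N!}\sum_{A_1,\dots,A_N\subseteq B}Q^v_{(A_1,\dots,A_N)} .
$$
By Lemma 1, $E_v$ maps this function to $1$, which gives the first identity in (10). For the second, $\nabla^B_{x,y}$ annihilates the terms with $S(H)\ne B$, and (8) applies to the others. $\square$

**Proof of Theorem 1.** Let $p_v$ be the distribution with logits $\eta^{(v)}$, and apply Lemma 3 with $s=1$. The functions $p_B=e^{F_B}\prod_{v\in B}p_v$ are strictly positive. By (10), summing $p_B$ over $x_v$ gives $p_{B\setminus\{v\}}$, and $p_\varnothing=1$. Hence $p_T$ is a distribution with margins $p_B$, and the second identity in (10) gives (1).

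For $|S|\ge2$, Möbius inversion shows that $\varphi_S=\sum^*_{H:\,S(H)=S}g_H$. So (5) follows from (9). $\square$

For Theorems 2 and 3 we apply the expansion to a star. Code the variables as $0,1$, with $0$ as reference level, and let $\Lambda(t)=e^t/(1+e^t)$. The *star vector* has:

- logit $\alpha\in\mathbb R$ at the centre $0$;
- weights $(1-z,z)$ at each leaf $1,\dots,n$;
- log odds ratio $\theta_j$ on the edge $0j$, and no other interactions.

Put $\sigma^2=\Lambda'(\alpha)$, the variance of $X_0$. Fix a set $A$ of $m\ge1$ leaves, and let $z$ and the $\theta_j$ be complex with
$$
|z|\le\tfrac12,\qquad|\theta_j|\le\frac1{200m}\quad(j\in A). \tag{14}
$$
Then Lemma 3 applies on $\{0\}\cup A$ with $s=2$. Write $F=F_{\{0\}\cup A}$ and define
$$
M_A(z,\theta)=\nabla^{\{0\}\cup A}_{\mathbf 1,\mathbf 0}\,e^{F},\qquad
h_A(\alpha)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Lambda\Bigl(\alpha+\sum_{j\in B}\theta_j\Bigr).
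$$
By (9), $M_A$ is a uniform limit of polynomials in $(z,\theta)$ on the polydisc (14).

**Lemma 4.** *The function $M_A$ has the following properties.*

(a) *On (14), $|M_A|\le\prod_{j\in A}(400m|\theta_j|)\le2^m$.*

(b) *For real $\theta$, $M_A(0,\theta)=\sigma^{-2}h_A(\alpha)$.*

(c) *For every $z$, the coefficient of $\prod_{j\in A}\theta_j$ in $M_A$ is $\sigma^{-2}\Lambda^{(m)}(\alpha)$.*

(d) *If $0<z\le1/2$, all $n$ values $\theta_j$ are real with $|\theta_j|\le1/(200m)$, and the star vector is compatible, then*
$$
\sigma^2\{z(1-z)\}^m\sum_{|A|=m}M_A(z,\theta)^2\le1 .
$$

**Proof.** (a) Only clusters made of edges $0j$ contribute to $F$, so $|F|\le1/8$ by (9). Thus $|e^F-1|\le1/2$ and $|M_A|\le2^m$. If $\theta_j=0$, then $F$ does not involve $x_j$ and $M_A=0$. Apply Schwarz's lemma in each $\theta_j$.

(b) When $z=0$, $E_j$ is evaluation at $x_j=0$. All terms are real, so (10) shows that setting $x_j=0$ in $F_B$ gives $F_{B\setminus\{j\}}$.

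Let $t(x_A)=F(1,x_A)-F(0,x_A)$. In its multilinear expansion the coefficient of $\prod_{j\in B}x_j$ is therefore $\nabla_{\mathbf 1,\mathbf 0}^{\{0\}\cup B}F_{\{0\}\cup B}$. By (10), $t=\sum_j\theta_jx_j$. Also $E_0e^F=e^{F_A}=1$. These two facts give
$$
e^{F(1,x_A)}-e^{F(0,x_A)}=\frac{e^t-1}{1-\Lambda(\alpha)+\Lambda(\alpha)e^t}=\frac{\Lambda(\alpha+t)-\Lambda(\alpha)}{\sigma^2}.
$$
Taking differences in the leaves proves (b).

(c) Each $g_H$ is proportional to the product of the $\theta_j$ over its members. Hence only clusters without repeated edges contribute to the coefficient. By induction in (7), such a cluster with set of leaves $B$ has
$$
g_H=\chi_B(x_0)\prod_{j\in B}\theta_j(x_j-z),
$$
where $\chi_B$ does not depend on $z$ or $\theta$. The coefficient of $\prod_{j\in A}\theta_j$ in $e^F$ is thus $\chi(x_0)\prod_{j\in A}(x_j-z)$, with $\chi$ free of $z$. Taking differences removes $z$, so the value can be read from (b).

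(d) By uniqueness, the leaves are independent and the margin on $\{0\}\cup A$ is $e^F\prod_vp_v$. Consequently
$$
E\Bigl[\{X_0-\Lambda(\alpha)\}\prod_{j\in A}(X_j-z)\Bigr]=\sigma^2\{z(1-z)\}^mM_A .
$$
The products $\prod_{j\in A}(X_j-z)$, $|A|=m$, are orthogonal with squared norm $\{z(1-z)\}^m$. The claim is Bessel's inequality for $X_0-\Lambda(\alpha)$. $\square$

We also use the two-constants theorem ([16], Section 4.3) in the following form. Let $\gamma\in(0,1)$ be the harmonic measure at $0$ of the segment $[1/2,1]$ in the unit disc slit along that segment. If $f$ is holomorphic in the unit disc, continuous on its closure and bounded by $1$, then
$$
\max_{1/2\le\zeta\le1}|f(\zeta)|\ge|f(0)|^{1/\gamma}. \tag{15}
$$
The same holds for vector-valued $f$ with the Euclidean norm, by projecting on the direction of $f(0)$.

**Proof of Theorem 2.** The lower bound is Corollary 1. For the upper bound, pass to the margin of a node of degree $n=\Delta$ and its neighbours. It is enough to find an incompatible star vector with $\alpha=0$, $z=1/2$ and a common $\theta\in(0,C/n]$.

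Let $m\le n$ be odd and set all $\theta_j=\zeta/(200m)$. By symmetry, $M_A$ is the same for all $A$ of size $m$. By Lemma 4(a) and (c), the function $f(\zeta)=M_A/(2\zeta)^m$ is holomorphic and bounded by $1$ in the unit disc, and
$$
f(0)=4\Lambda^{(m)}(0)/(400m)^m .
$$
The expansion $\Lambda(t)=\frac12+\sum_{l\ge0}2t/\{t^2+(2l+1)^2\pi^2\}$ gives $|\Lambda^{(m)}(0)|\ge2\,m!/\pi^{m+1}$ for odd $m$. Since $m!\ge(m/e)^m$, we get $|f(0)|\ge(400e\pi)^{-m}$.

Put $c=(400e\pi)^{-1/\gamma}$. By (15) there is a real $\zeta\in[1/2,1]$ with $|M_A|\ge|f(\zeta)|\ge c^m$. If the corresponding star vector is compatible, Lemma 4(d) yields
$$
1\ge4^{-m-1}\binom nm c^{2m}\ge\Bigl(\frac{c^2n}{16m}\Bigr)^m .
$$
Thus $n\le C_1m$, where $C_1=16/c^2$.

If $n>C_1$, take for $m$ the largest odd integer below $n/C_1$. The vector just found is then incompatible. Since $3m\ge m+2\ge n/C_1$, it has $\theta\le1/(200m)\le C_1/n$. If $2\le n\le C_1$, the value $\theta=4$ is incompatible by (3), because $2\tanh^2(1)>1$. Hence $C=4C_1$ works in both cases. $\square$

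**Proof of Theorem 3.** The margin on $v$ and any subset of $U$ is a star. First let $\rho\le1/400$, and retain only the leaves with $\rho\le|\theta_j|<2\rho$. Let $n$ be their number and put $m=\lfloor1/(400\rho)\rfloor$, so that
$$
\frac1{800m}\le|\theta_j|\le\frac1{200m}.
$$
We show that $n\le C_2m$ for an absolute constant $C_2\ge1$. We may assume $n\ge m$.

The logistic density $\Lambda'$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$. For $|A|=m$, the transform of $h_A$ therefore has modulus
$$
\frac{\pi}{|\sinh\pi\xi|}\prod_{j\in A}|2\sin(\theta_j\xi/2)| .
$$
For $m\le\xi\le2m$, the first factor is at least $2\pi e^{-2\pi m}$ and each of the others is at least $10^{-3}$. By Plancherel's theorem, $\int h_A^2\ge c_2^{2m}$, where $c_2=10^{-3}e^{-2\pi}$. Since $\int\Lambda'=1$, we can fix $\alpha$ such that
$$
\binom nm^{-1}\sum_{|A|=m}h_A(\alpha)^2\ge c_2^{2m}\Lambda'(\alpha)=c_2^{2m}\sigma^2 .
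$$

Consider the vector-valued function
$$
f(\zeta)=2^{-m}\sigma\binom nm^{-1/2}\bigl(M_A(\zeta/2,\theta)\bigr)_{|A|=m}.
$$
By Lemma 4(a) and (b), $|f|\le1$ on the unit disc and $|f(0)|\ge(c_2/2)^m$. By (15), some $z\in[1/4,1/2]$ satisfies
$$
\sigma^2\sum_{|A|=m}M_A(z,\theta)^2\ge4^m\binom nm(c_2/2)^{2m/\gamma}.
$$
The star vector with these $\alpha$ and $z$ is compatible by hypothesis, and $z(1-z)\ge3/16$. Lemma 4(d) and $\binom nm\ge(n/m)^m$ now give $n\le C_2m$, with $C_2=\frac43(2/c_2)^{2/\gamma}$. In particular, $n\le C_2/(400\rho)$.

For general $\rho\le1$, add this bound over the classes $2^i\rho\le|\theta_j|<2^{i+1}\rho$ with $2^i\rho\le1/400$. They contain at most $C_2/(200\rho)$ leaves. Every other leaf with $|\theta_j|\ge\rho$ has $|\theta_j|>1/400$, and by (3) there are at most $\tanh^{-2}(1/1600)$ of these. $\square$

**Proof of Theorem 4.** For each $n$ take any distribution of the stated kind, with log odds ratio $\theta_n$, and use the coding $Y_v=\pm1$. For a set $B$ of leaves put $\mu_B=E(Y_0\prod_{j\in B}Y_j)$. The leaves are independent and uniform, so $\sum_B\mu_B^2\le1$ and
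$$
u_A(y):=E(Y_0\mid Y_A=y)=\sum_{\varnothing\ne B\subseteq A}\mu_B\prod_{j\in B}y_j .
$$
The logarithm of the margin on $\{0\}\cup A$ is $y_0\psi(u_A(y))$ plus a function of $y$, where $\psi=\operatorname{artanh}$. Hence, for $|A|\ge k$, the coefficient of $\prod_{j\in A}y_j$ in the multilinear expansion of $\psi(u_A)$ is zero.

Draw leaves $j_1,j_2,\dots$ independently and uniformly. For a finite non-empty set $b$ of indices, put
$$
Z_b=n^{|b|/2}\mu_{\{j_i:\,i\in b\}}
$$
if these leaves are distinct, and $Z_b=0$ otherwise. Then $EZ_b^2\le|b|!$, and variables with disjoint index sets are independent. The mean $a_{|b|}(n)=EZ_b$ depends only on $|b|$ and $n$. It satisfies $|a_l(n)|\le\sqrt{l!}$ and $a_1(n)=\sqrt n\tanh(\theta_n/4)$.

Fix $m\ge k$ and let $A=\{j_1,\dots,j_m\}$. With probability tending to one these leaves are distinct, and the $Z_b$ are bounded in probability. Expand $\psi(u_A)$ in powers of $n^{-1/2}$. A product of terms indexed by $b_1,\dots,b_r$ contributes to the coefficient of $\prod_{j\in A}y_j$ only if these sets cover $\{1,\dots,m\}$. Its order is then $n^{-m/2}$ if they form a partition, and smaller otherwise. Since the coefficient vanishes,
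$$
W_n=\sum_{P}\psi^{(|P|)}(0)\prod_{b\in P}Z_b\longrightarrow0\quad\text{in probability},
$$
where $P$ runs over the partitions of $\{1,\dots,m\}$. By independence, $W_n$ is bounded in $L^2$. Therefore
$$
EW_n=\sum_P\psi^{(|P|)}(0)\prod_{b\in P}a_{|b|}(n)\longrightarrow0. \tag{16}
$$

Any subsequence has a further subsequence along which each $a_l(n)$ converges, to $a_l$ say. The function $f(t)=\sum_{l\ge1}a_lt^l/l!$ is entire, because $|a_l|\le\sqrt{l!}$. By (16) and Faà di Bruno's formula, all derivatives of $\psi\circ f$ of order at least $k$ vanish at $0$. So $f=\tanh q$ near $0$ for a polynomial $q$, and hence $f\cosh q=\sinh q$ on $\mathbb C$.

A non-constant polynomial takes the value $i\pi/2$, where this identity fails. Thus $q$ is constant and $a_1=0$. It follows that $\sqrt n\tanh(\theta_n/4)\to0$, and so $\sqrt n\,\theta_n\to0$. The distributions were arbitrary, which proves the theorem. $\square$
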